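\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{o_{\mathbb{P}}}

\begin{document}

\title[Variations of the Gini index and of poverty indices]{A short proof of the joint limit law for variations of the Gini index and of poverty indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mergane, Lo and Kpanzou found the asymptotic law of the variation of the Gini index between two dates, alone and jointly with the variation of a general poverty index. We give a short, self-contained proof of both results, including the covariance formulas. The estimation error of the Gini index, multiplied by the sample mean, is exactly a centered sample average minus an integrated square. The expectation of that square follows from the variance of a binomial law. Another square controls the rank term of the poverty index. The only probabilistic limit theorems needed are the law of large numbers, the ordinary central limit theorem and Slutsky's lemma. Incomes need not be bounded or continuously distributed: a second moment is enough.
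\end{abstract}

\maketitle

\section{INTRODUCTION AND MOTIVATION}\label{sec1}

The main theorem of Mergane, Lo and Kpanzou \cite[Theorem 3]{MLK} states that the variation of the empirical Gini index between two dates is asymptotically normal, with a variance written in terms of the copula of the two incomes. Their final result \cite[Theorem 5]{MLK} couples this variation with that of the General Poverty Index (GPI). We reprove both statements by elementary means, as Theorems \ref{thmDGI} and \ref{thmR} below. The representation of the GPI, which \cite{MLK} takes from \cite{LS,ML}, is proved as well.

\medskip
\noindent There are several known routes to the asymptotic normality of the Gini index. The shortest complete one we know is Hoeffding's \cite[Section 9]{Hoe}, which combines the projection theorem for $U$-statistics with the delta method. Zitikis and Gastwirth \cite{ZG} use $L$-statistics, and Barrett and Donald \cite{BD} use empirical process theory. Davidson \cite{Dav} obtains an approximation by a sum of independent variables from a first-order expansion. Dufour and He \cite{DH} start from such approximations to compare dependent samples. The proof in \cite{MLK} passes through the quantile process and the Bahadur--Kiefer theorem, as does the recent account of the method by Lo, Kpanzou and Da \cite{LKD}.

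\medskip
\noindent Our proof uses none of these approximation theorems. If the denominator is cleared \emph{before} expanding, the error of the Gini index is the integral of a polynomial of degree two in the empirical distribution function. Its expansion is exact, and the remainder has a constant sign and a known mean.

\medskip
\noindent The ingredients are classical, and our contribution is the short proof assembled from them. Formula \eqref{area} is standard; see Dorfman \cite{Dor}. Expanding a statistic in the empirical distribution function is the method of von Mises \cite{vM}, applied to $L$-statistics by Boos \cite{Boos} and Serfling \cite[Chapter 8]{Ser}. Our remainder is Cram\'er's distance, whose link with mean differences is familiar from energy statistics \cite{SR}. For the poverty index, the Taylor expansion in the ranks and the integration by parts \eqref{parts} go back to Chernoff and Savage \cite{CS}.

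\medskip
\noindent We now define the indices. Let $X\geq0$ be an income with distribution function $F$, quantile function $\ell(s)=\inf\{x:F(x)\geq s\}$ and mean $\mu\in(0,\infty)$. A sample $X_1,\dots,X_n$ has mean $\mu_n$, empirical distribution function $F_n$ and order statistics $X_{1,n}\leq\dots\leq X_{n,n}$. With $A=\int_0^1s\ell(s)\,ds$, the Gini index and its estimator are
\[
GI=\frac1\mu\int_0^1(2s-1)\ell(s)\,ds=\frac{2A}{\mu}-1,\qquad
GI_n=\frac1{n\mu_n}\sum_{j=1}^n\Big(\frac{2j-1}{n}-1\Big)X_{j,n}.
\]
Given a poverty line $Z>0$, let $Q_n=nF_n(Z)$ be the number of poor. The GPI of \cite{LS} is
\begin{equation}\label{gpi}
J_n=\frac{\mathcal A(Q_n,n,Z)}{nB(Q_n)}\sum_{j=1}^{Q_n}
w(\kappa_1n+\kappa_2Q_n-\kappa_3j+\kappa_4)\;d\Big(\frac{Z-X_{j,n}}{Z}\Big),
\end{equation}
where $\mathcal A,w,d$ are measurable functions, the $\kappa$'s are constants and $B(Q)=\sum_{j\leq Q}w(j)$. Its limit $J$ is given in Section \ref{secGPI}. A quotient with zero denominator is set to $0$.

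\medskip
\noindent The rest of this section fixes the notation. Section \ref{secGI} treats the Gini index at one date, and Section \ref{secVar} deduces the main theorem. Section \ref{secGPI} adds the poverty index. Section \ref{secFinal} compares the statements and proofs with the earlier ones.

\subsection{Notations and Probability Space}\ \par

\medskip
\noindent\textbf{Univariate frame.} We take $X_j=\ell(U_j)$, where the $U_j$ are independent and uniform on $(0,1)$, with empirical distribution function $\Un$. Recall that $\ell(s)\leq x$ if and only if $s\leq F(x)$. For $g\in L^1(0,1)$, put
\[
\G_n(g)=\frac1{\sqrt n}\sum_{j=1}^n\big(g(U_j)-\E g(U_j)\big),\qquad
\alpha_n(s)=\G_n(\one_{[0,s]})=\sqrt n\,(\Un(s)-s).
\]

\medskip
\noindent\textbf{Bivariate frame.} At two dates we observe independent copies of a couple of incomes. Quantities at date $i\in\{1,2\}$ are written $\ell_i$, $\mu(i)$, $GI(i)$, and so on, and $\Delta$ denotes the value at date $2$ minus the value at date $1$. By Sklar's theorem, we may write the observations as $(\ell_1(U_j^{(1)}),\ell_2(U_j^{(2)}))$, where the couples $(U_j^{(1)},U_j^{(2)})$ are independent and their common distribution function is a copula $C$. Put
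\begin{gather*}
\T_n(f)=\frac1{\sqrt n}\sum_{j=1}^n\Big(f(U_j^{(1)},U_j^{(2)})-\int f\,dC\Big),\\
\Gamma^*(f,g)=\int fg\,dC-\int f\,dC\int g\,dC .
\end{gather*}
Let $\T$ be the centered Gaussian field on $L^2(C)$ with covariance $\Gamma^*$. The ordinary central limit theorem says that
\begin{equation}\label{clt}
(\T_n(f),\T_n(g))\to_d(\T(f),\T(g)),\qquad f,g\in L^2(C).
\end{equation}

For a pair $m=(m_1,m_2)$ of functions in $L^1(0,1)$, define the bounded function
\[
\beta_m^*(u,v)=\int_0^1\big(m_2(s)\one_{(v\leq s)}-m_1(s)\one_{(u\leq s)}\big)\,ds .
\]
Both $\T_n$ and $\T$ commute with this integral, the latter because it is linear and continuous in quadratic mean. So the residual processes of \cite{MLK} and their limits are just $\T_n(\beta_m^*)$ and $\T(\beta_m^*)$. By Fubini's theorem, covariances also commute with the integral. For $f\in L^2(C)$ and a second pair $k$, this reads
\begin{align}
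\Gamma^*(f,\beta_m^*)={}&\int_0^1\Big(m_2(s)\int_{[0,1]\times[0,s]}f\,dC-m_1(s)\int_{[0,s]\times[0,1]}f\,dC\Big)ds\notag\\
&-\int f\,dC\int_0^1s\,(m_2(s)-m_1(s))\,ds,\label{cov1}\\
\Gamma^*(\beta_m^*,\beta_k^*)={}&\gamma_1(m_1,k_1)+\gamma_1(m_2,k_2)-\gamma_2(m_1,k_2)-\gamma_2(k_1,m_2),\label{cov2}
\end{align}
where
\begin{align*}
\gamma_1(f,g)&=\int_0^1\!\!\int_0^1f(s)g(t)\,(\min(s,t)-st)\,ds\,dt,\\
\gamma_2(f,g)&=\int_0^1\!\!\int_0^1f(s)g(t)\,(C(s,t)-st)\,ds\,dt .
\end{align*}

\section{The asymptotic behavior of the Gini Index at one date}\label{secGI}

Insert $\ell(s)=\int_0^\infty\one_{(F(x)<s)}\,dx$ in the definitions of $\mu$ and $GI$, and integrate first in $s$. This gives
\begin{equation}\label{area}
\mu=\int_0^\infty(1-F)\,dx,\qquad \mu\,GI=\int_0^\infty F(1-F)\,dx .
\end{equation}
In particular $0\leq GI\leq1$. The same formulas hold for $F_n$, $\mu_n$ and $GI_n$, since the integral of $2s-1$ over $(\frac{j-1}n,\frac jn]$ is $\frac1n(\frac{2j-1}{n}-1)$. Set
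\[
\psi(x)=\int_0^x(2F(t)-1-GI)\,dt,\qquad D_n=\int_0^\infty(F_n-F)^2\,dx,
\]
and note that $|\psi(x)|\leq2x$.

\begin{lemma}\label{lemGI}
For every $n\geq1$, we have $\E D_n=\mu\,GI/n$ and
\begin{equation}\label{exact}
\mu_n(GI_n-GI)=\frac1n\sum_{j=1}^n\big(\psi(X_j)-\E\psi(X)\big)-D_n .
\end{equation}
\end{lemma}

\begin{proof}
Since $nF_n(x)$ is binomial, $\E(F_n-F)^2=F(1-F)/n$. Integrating gives the first claim. By \eqref{area}, the left side of \eqref{exact} equals $\int_0^\infty(F_n-GI)(1-F_n)\,dx$, and
\[
(F_n-GI)(1-F_n)=(F-GI)(1-F)+(2F-1-GI)(F-F_n)-(F_n-F)^2 .
\]
The first term on the right has integral zero, by \eqref{area}. The second integrates to the average in \eqref{exact}, because $F(x)-F_n(x)$ is the average of the variables $\one_{(x<X_j)}-\mathbb P(x<X)$.
\end{proof}

\begin{theorem}\label{thmGI}
Assume that $\E X^2<\infty$, and put $L=2\ell/\mu$. Then
\[
\sqrt n\,(GI_n-GI)=\G_n(\phi)+\op(1),\qquad
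\phi(u)=uL(u)-\frac A\mu L(u)+\int_u^1L(s)\,ds .
\]
\end{theorem}

\begin{proof}
Multiply \eqref{exact} by $\sqrt n/\mu_n$. The nonnegative variable $\sqrt nD_n$ has mean tending to $0$, the sequence $\G_n(\psi\circ\ell)$ has bounded variance, and $\mu_n\to\mu$ almost surely. Hence $\sqrt n(GI_n-GI)=\G_n(\psi\circ\ell)/\mu+\op(1)$. Since $\ell$ is nondecreasing,
\[
\int_0^{\ell(u)}F(t)\,dt=\E(\ell(u)-X)^+=u\ell(u)-\mu+\int_u^1\ell(s)\,ds .
\]
With $1+GI=2A/\mu$, this gives $\psi\circ\ell/\mu=\phi-2$, and $\G_n$ vanishes on constants.
\end{proof}

\section{Variation of the Gini Index between two dates}\label{secVar}

As in \cite{MLK}, let $L=(L_1,L_2)$ with $L_i=2\ell_i/\mu(i)$, and
\[
F^*(u,v)=vL_2(v)-uL_1(u),\qquad
\tilde F^*(u,v)=\frac{A(2)}{\mu(2)}L_2(v)-\frac{A(1)}{\mu(1)}L_1(u).
\]
Here is the main theorem.

\begin{theorem}\label{thmDGI}
Assume that both incomes have a positive mean and a finite second moment. Then
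\[
\sqrt n\,(\Delta GI_n-\Delta GI)=\T_n(F^*-\tilde F^*+\beta_L^*)+\op(1).
\]
This converges in law to $\mathcal G_{\Delta GI}=\T(F^*-\tilde F^*+\beta_L^*)$, a centered normal variable with variance
\begin{align*}
\sigma^2_{\Delta GI}={}&\Gamma^*(F^*,F^*)+\Gamma^*(\tilde F^*,\tilde F^*)+\Gamma^*(\beta_L^*,\beta_L^*)\\
&-2\big(\Gamma^*(F^*,\tilde F^*)+\Gamma^*(\tilde F^*,\beta_L^*)-\Gamma^*(F^*,\beta_L^*)\big).
\end{align*}
Here $\Gamma^*(\beta_L^*,\beta_L^*)=\gamma_1(L_1,L_1)+\gamma_1(L_2,L_2)-2\gamma_2(L_1,L_2)$. The two other terms containing $\beta_L^*$ are given by \eqref{cov1}, in which
\[
\int_0^1s\,(L_2(s)-L_1(s))\,ds=2\Big(\frac{A(2)}{\mu(2)}-\frac{A(1)}{\mu(1)}\Big).
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{thmGI} at each date and subtract. The function $\phi_2(v)-\phi_1(u)$ is $F^*-\tilde F^*+\beta_L^*$, and each of these three terms lies in $L^2(C)$. The convergence is then \eqref{clt}. The variance follows from the bilinearity of $\Gamma^*$ and from \eqref{cov1} and \eqref{cov2}.
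\end{proof}

\section{Mutual influence with the GPI}\label{secGPI}

\subsection{Representation of the GPI}

We first work at one date. The only estimate needed is again a binomial variance. For $s,t\in[0,1]$, we have $\E\alpha_n(t)^2\leq1$ and
\begin{equation}\label{binom}
\E\big(\alpha_n(t)^2\mid U_j=s\big)=\frac{(n-1)t(1-t)+(\one_{(s\leq t)}-t)^2}{n}\leq1 .
\end{equation}
The choice $t=s$ gives $\E(\alpha_n(U_j)^2\mid U_j)\leq1$.

\begin{lemma}\label{lemRes}
For every $m\in L^1(0,1)$,
\[
\rho_n(m):=\int m\,\alpha_n\,d\Un-\int_0^1m\,\alpha_n\,ds\longrightarrow0\quad\text{in mean.}
\]
\end{lemma}

\begin{proof}
The map $\rho_n$ is linear, and the bounds above give $\E|\rho_n(m)|\leq2\|m\|_1$ for all $n$. Step functions are dense in $L^1$, so it suffices to take $m=\one_{[0,t]}$. Almost surely, $\alpha_n$ is right-continuous, starts at $0$ and jumps by $n^{-1/2}$ at each $U_j$. Its squared jumps on $[0,t]$ thus add up to $\Un(t)$, and integration by parts gives
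\begin{equation}\label{parts}
\rho_n(\one_{[0,t]})=\frac1{\sqrt n}\int_{[0,t]}\alpha_n\,d\alpha_n=\frac{\alpha_n(t)^2+\Un(t)}{2\sqrt n}.
\end{equation}
This is nonnegative, with mean at most $n^{-1/2}$.
\end{proof}

Let $p=F(Z)>0$, so that $Q_n/n=\Un(p)$. Let $I$ be a compact interval which is a neighborhood of $p$ in $[0,1]$. We work on the event $\{\Un(p)\in I\}$, whose probability tends to one.

\begin{lemma}\label{lemRank}
Let $q\in L^1(0,1)$, and let $c$ be continuously differentiable on $I\times[0,1]$. Put
\begin{gather*}
S_{n,c}=\frac1n\sum_{j=1}^nc\big(\Un(p),\Un(U_j)\big)q(U_j),\qquad H_c=\int_0^1c(p,s)q(s)\,ds,\\
g_c(s)=c(p,s)q(s)+\one_{(s\leq p)}\int_0^1\partial_1c(p,t)q(t)\,dt,\qquad
\nu_c(s)=\partial_2c(p,s)q(s).
\end{gather*}
Then $\sqrt n\,(S_{n,c}-H_c)=\G_n(g_c)+\int_0^1\nu_c\,\alpha_n\,ds+\op(1)$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. The gradient of $c$ is bounded and uniformly continuous. So there is an $M$ such that the first-order Taylor formula for $c$, over any increment of length $r$, has error at most $\varepsilon r+Mr^2$. Expand the $j$th term of $S_{n,c}$ at $(p,U_j)$. The increment is $n^{-1/2}(\alpha_n(p),\alpha_n(U_j))$, so $\E(r^2\mid U_j)\leq2/n$ by \eqref{binom}. The total error in $\sqrt nS_{n,c}$ is therefore bounded by a variable of mean at most $\|q\|_1(\sqrt2\,\varepsilon+2M/\sqrt n)$. As $\varepsilon$ is arbitrary,
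\begin{align*}
\sqrt n\,(S_{n,c}-H_c)={}&\G_n\big(c(p,\cdot)q\big)+\alpha_n(p)\int\partial_1c(p,\cdot)\,q\,d\Un\\
&+\int\nu_c\,\alpha_n\,d\Un+\op(1).
\end{align*}
We may replace $d\Un$ by $ds$ in the first integral by the law of large numbers, and in the second by Lemma \ref{lemRes}. Finally, $\alpha_n(p)=\G_n(\one_{[0,p]})$.
\end{proof}

The results of \cite{MLK} on the GPI are stated for indices covered by the representation theorem of \cite{LS}, whose hypotheses are listed in \cite[Section 2.2]{ML}. We keep only the following part of them.

\begin{itemize}
\item[(H1)] The function $q(s)=d\big((Z-\ell(s))/Z\big)\one_{(s\leq p)}$ is integrable. (In \cite{LS}, $d$ is bounded.)
\item[(H2)] There are a normalization $h_n=h(n,Q_n)$ and a continuously differentiable function $c$ on $I\times[0,1]$ such that
\[
\max_{j\leq Q_n}\Big|\frac{\mathcal A(Q_n,n,Z)}{h_n}\,w(\kappa_1n+\kappa_2Q_n-\kappa_3j+\kappa_4)-c\Big(\frac{Q_n}n,\frac jn\Big)\Big|=\op(n^{-1/2}).
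\]
\item[(H3)] Either (a) there is a continuously differentiable $\pi$ on $I\times[0,1]$ such that $\int_0^p\pi(p,s)\,ds\neq0$ and
\[
\max_{j\leq Q_n}\Big|\frac{n\,w(j)}{h_n}-\pi\Big(\frac{Q_n}n,\frac jn\Big)\Big|=\op(n^{-1/2}),
\]
or (b) $h_n=B(Q_n)$.
\end{itemize}

In case (a), define $S_{n,\pi},H_\pi,g_\pi,\nu_\pi$ as in Lemma \ref{lemRank}, with $(\pi,\one_{[0,p]})$ in place of $(c,q)$. In case (b), put $S_{n,\pi}=H_\pi=1$ and $g_\pi=\nu_\pi=0$. Set
\[
J=\frac{H_c}{H_\pi},\qquad g=\frac{g_c-Jg_\pi}{H_\pi},\qquad \nu=\frac{\nu_c-J\nu_\pi}{H_\pi}.
\]
These are the exact index and the two functions of \cite{LS,ML}, written on the quantile scale. In case (b), with $c$ depending only on its second argument, they take the form $g=cq$, $\nu=c'q$ displayed in \cite{MLK}. For two dates, write $F_J^*(u,v)=g_2(v)-g_1(u)$, and let $\beta_\nu^*$ correspond to the pair $(\nu_1,\nu_2)$.

\begin{theorem}\label{thmDJ}
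Assume \textup{(H1)--(H3)} at both dates, and $F_J^*\in L^2(C)$. Then
\[
\sqrt n\,(\Delta J_n-\Delta J)=\T_n(F_J^*+\beta_\nu^*)+\op(1).
\]
This converges in law to $\mathcal G_{\Delta GPI}=\T(F_J^*+\beta_\nu^*)$, a centered normal variable with variance
\[
\sigma^2_{\Delta GPI}=\Gamma^*(F_J^*,F_J^*)+\Gamma^*(\beta_\nu^*,\beta_\nu^*)+2\Gamma^*(F_J^*,\beta_\nu^*).
\]
\end{theorem}

\begin{proof}
Fix a date. Almost surely, $n\Un(U_j)$ is the rank of $U_j$, and ordering the $U_j$ also orders the $X_j$. Moreover, $\frac1n\sum_j|q(U_j)|$ is bounded in probability. Write \eqref{gpi} as $J_n=N_n/W_n$ with $W_n=B(Q_n)/h_n$. Then (H2) and (H3) give
\[
N_n=S_{n,c}+\op(n^{-1/2}),\qquad W_n=S_{n,\pi}+\op(n^{-1/2}).
\]
By Lemma \ref{lemRank} and the law of large numbers, $J_n\to J$ in probability. Since $g_\pi$ and $\nu_\pi$ are bounded, $\sqrt n(W_n-H_\pi)$ is bounded in probability. Hence
\begin{align*}
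\sqrt n\,(J_n-J)&=\frac{\sqrt n\,(N_n-H_c)-J_n\sqrt n\,(W_n-H_\pi)}{H_\pi}\\
&=\G_n(g)+\int_0^1\nu\,\alpha_n\,ds+\op(1).
\end{align*}
Subtract the two dates and apply \eqref{clt}.
\end{proof}

\subsection{Mutual influence}

When $\Delta GI\neq0$, put
\[
R_n=\frac{\Delta J_n}{\Delta GI_n},\qquad R=\frac{\Delta J}{\Delta GI},\qquad
a=\frac1{\Delta GI},\qquad b=\frac{\Delta J}{(\Delta GI)^2}.
\]

\begin{theorem}\label{thmR}
Under the hypotheses of Theorems \ref{thmDGI} and \ref{thmDJ},
\[
\sqrt n\,\big(\Delta J_n-\Delta J,\ \Delta GI_n-\Delta GI\big)\to_d(\mathcal G_{\Delta GPI},\mathcal G_{\Delta GI}).
\]
The limit is a centered Gaussian vector with variances $\sigma^2_{\Delta GPI}$ and $\sigma^2_{\Delta GI}$ and covariance
\begin{align*}
\sigma_{\Delta GPI,\Delta GI}={}&\Gamma^*(F_J^*,F^*)+\Gamma^*(F_J^*,\beta_L^*)-\Gamma^*(F_J^*,\tilde F^*)\\
&+\Gamma^*(F^*,\beta_\nu^*)+\Gamma^*(\beta_L^*,\beta_\nu^*)-\Gamma^*(\tilde F^*,\beta_\nu^*),
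\end{align*}
where the terms containing a $\beta^*$ are given by \eqref{cov1} and \eqref{cov2}. If $\Delta GI\neq0$, then $\sqrt n\,(R_n-R)\to_d a\,\mathcal G_{\Delta GPI}-b\,\mathcal G_{\Delta GI}$, which has variance
\[
\sigma_R^2=a^2\sigma^2_{\Delta GPI}+b^2\sigma^2_{\Delta GI}-2ab\,\sigma_{\Delta GPI,\Delta GI}.
\]
\end{theorem}

\begin{proof}
Use the representations in Theorems \ref{thmDGI} and \ref{thmDJ}, apply \eqref{clt} to $F_J^*+\beta_\nu^*$ and $F^*-\tilde F^*+\beta_L^*$, and expand the covariance. If $\Delta GI\neq0$, then with probability tending to one,
\[
R_n-R=\frac{(\Delta J_n-\Delta J)-R\,(\Delta GI_n-\Delta GI)}{\Delta GI_n}.
\]
Slutsky's lemma concludes the proof, since $aR=b$.
\end{proof}

\section{Final Comments}\label{secFinal}

Theorems \ref{thmGI}--\ref{thmR} contain Theorems 2--5 of \cite{MLK}. That paper assumes bounded quantile functions and continuous margins, and neither assumption was used here. The monotonicity conditions of \cite{LS,ML} on $F$, $\partial_2c$ and $\partial_2\pi$ were not used either. One formula needs a small correction. The last term of $\Gamma^*(\beta_L^*,\beta_\nu^*)$ is printed as $\gamma_2(L_2,\nu_1)$ in \cite{MLK}, whereas \eqref{cov2} gives $\gamma_2(\nu_1,L_2)$. The two agree when the copula is symmetric.

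\medskip
\noindent All the analysis behind the main theorem is in Lemma \ref{lemGI}. Hoeffding's route requires passing to a $U$-statistic, projecting it, bounding the second moment of a degenerate double sum, and linearizing a quotient. In Lemma \ref{lemGI}, these steps are replaced by the expansion of one quadratic polynomial and the equality $\E(F_n-F)^2=F(1-F)/n$. Because the remainder has a sign, its first moment suffices. Finally, treating the residual process as the value of $\T_n$ at the single function $\beta_m^*$ gives joint normality at once and reduces the covariance calculations to \eqref{cov1} and \eqref{cov2}.

\end{document}
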